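# Pathwise Index Bounds: Certifying the Requential Code Length without Conditioning on the Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

A compression certificate rests on a bound for the length of a code. For requential coding, Qiu et al. bound this length by the cumulative teacher-student KL divergence plus explicit overheads, both in conditional mean and with high probability. The hard step is to control the index that wins a Poisson race. Existing proofs condition on the winner and work out the law of the points that lost. We remove this step. On every outcome, the index is at most the winner's likelihood ratio, times its score, times the largest average arrival rate of the Poisson clock. After taking logarithms, the dependence among these factors no longer matters. Together with a one-line lower bound, this inequality controls both the mean and the variance of the message length. We obtain the full guarantee for the same code, and the constant overhead per message falls from 5.21 bits to less than 3.

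## 1 Introduction

Requential coding [1] describes a generative model through the samples it was trained on. A student proposes candidates, a teacher selects one, and the code stores the selected index. The main theorem of Qiu et al. says that these indices cost little more than the cumulative KL divergence from teacher to student. It appears in [1] as Eq. (2) and Theorem A.2 for the conditional mean, and as Theorem B.4 for the realized length.

Most of the difficulty lies in two facts that [1] takes from the analysis of the Poisson functional representation [2]: a bound on the expected logarithm of the index, and the conditional law of the index. Later work has shortened this analysis [3, 4, 5]. Every version we know still describes the Poisson process conditionally on which point won and with what score.

Our proof starts from two observations. First, the *arrival time* of the winner is easy to understand, since it is the likelihood ratio times an exponential variable. Second, arrival times can be converted into indices for *all* points at once, at an expected cost of at most one nat. The conversion therefore needs no information about how the winner was chosen.

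Section 3 turns these observations into one pathwise inequality and compares the resulting proof with earlier ones. Section 4 records the sharper constants it gives. The appendices contain the complete proofs. The only result about Poisson processes that we quote is the textbook splitting property.

## 2 Background

We first describe the code and then the earlier analyses. We write $\log$ for the binary logarithm, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $\|Z\|_2=(\mathbb E Z^2)^{1/2}$. Divergences are in bits.

**Poisson Functional Representation.** Let $Q\ll P$ be distributions on a countable alphabet, and let $R=Q/P$. Draw proposals $Y_1,Y_2,\ldots$ i.i.d. from $P$. Independently, draw times $0=\tau_0<\tau_1<\tau_2<\cdots$ with i.i.d. $\mathrm{Exp}(1)$ gaps. The Poisson functional representation (PFR) [2, 6] gives proposal $i$ the score $\tau_i/R(Y_i)$, which is infinite if $R(Y_i)=0$. The winning index, sample and score are

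$$
J=\arg\min_{i\ge1}\frac{\tau_i}{R(Y_i)},\qquad X=Y_J,\qquad W=\frac{\tau_J}{R(X)}. \tag{1}
$$

Ordered random coding (ORC) [7] is an approximate version with $N$ proposals. It minimizes $\tilde\tau_i/R(Y_i)$ over $i\le N$, where $\tilde\tau_i=\sum_{k=1}^i\frac{N}{N-k+1}(\tau_k-\tau_{k-1})$.

**Requential Coding.** There are $T$ calls, $t=0,\ldots,T-1$. The history $\mathcal F_{t-1}$ determines a student $P_t$ and a teacher $Q_t\ll P_t$. Call $t$ runs the sampler on this pair with fresh randomness, and its outcome becomes part of $\mathcal F_t$. We assume nothing about how the models are updated. The selected index $J_t$ is sent in the Elias delta code [8], using $\ell_t=\ell_\Delta(J_t)$ bits, where

$$
\ell_\Delta(j)=\lfloor\log j\rfloor+2\lfloor\log(1+\lfloor\log j\rfloor)\rfloor+1 .
$$

The innermost floor can be dropped, because powers of two are integers. Hence

$$
g(\log j)-3\le\ell_\Delta(j)\le g(\log j),\qquad g(u):=u+2\log(1+u)+1. \tag{2}
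$$

On $[0,\infty)$ the function $g$ is increasing and concave, with slope at most $\gamma:=g'(0)=1+2\log e$.

**Analyses that Condition on the Winner.** Li and El Gamal [2] proved that $\mathbb E\log J\le\mathrm{KL}(Q\|P)+1+e^{-1}\log e$, which is the bound used in [1]. Li and Anantharam [3] found the exact law of $J$ given $X$ and lowered the additive constant to $\log e$. Li [4] lowered it to $1$. The simplest complete account we know is Yehudayoff's [5]. Given $X=x$ and $W=w$, the arrivals with another label $y$ form a Poisson process on $(wR(y),\infty)$. Counting those that precede the winner and averaging over $w$ gives

$$
\mathbb E[J\mid X=x]=1+\sum_yP(y)\,(R(x)-R(y))_+ ,
$$

and Jensen's inequality then leads to the bound on $\mathbb E\log J$. For the variance, [1] also uses that the conditional law of $J$ is geometric.

**Other Samplers and Codes.** Greedy rejection sampling [9] has a pathwise analysis, which bounds its index through the likelihood ratio and a survival probability. It is a different sampler, and the general constant $1+\log e$ obtained in [10] is larger than the one used in [1]. Li [11] and Flamich et al. [12] bound the entropy of the PFR output given the shared randomness. Like us, [12] uses the identity $\tau_J=R(X)W$. These results concern codes adapted to the shared randomness and to the distribution of the target, rather than a fixed code for $J$.

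## 3 Pathwise Index Bounds

We state the inequality and the guarantee it yields (Section 3.1), then compare it with the conditional approach (Section 3.2).

### 3.1 Method

Define

$$
A=\sup_{i\ge1}\frac{i}{\tau_i},\qquad B=\sup_{i\ge1}\frac{R(Y_i)}{i}.
$$

Every index satisfies $R(Y_i)/B\le i\le\tau_iA$. In particular the winner does, and $\tau_J=R(X)W$. Therefore

$$
\boxed{\;-\log B\;\le\;\log J-\log R(X)\;\le\;\log W+\log A.\;} \tag{3}
$$

The variables $X,W,A,B$ are dependent, but linearity of expectation and the triangle inequality let us treat them one at a time. All we need is

$$
X\sim Q,\qquad W\sim\mathrm{Exp}(1),\qquad \Pr(A>u)\le\frac1u,\qquad\Pr(B>u)\le\frac1u .
$$

The first two facts come from the usual proof that the sampler is correct. The third is a classical maximal inequality that involves neither $P$ nor $Q$. The fourth is a union bound. We prove all four in Appendix A.

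**Expected Code Length.** Let $\gamma_{\mathrm E}=0.5772\ldots$ be Euler's constant, and set

$$
\beta=(1-\gamma_{\mathrm E})\log e<0.61,\qquad\kappa=g(\beta)<2.99 .
$$

The expectation of (3) gives $\mathbb E\log J\le\mathrm{KL}(Q\|P)+\beta$. Writing $\mu_t=\mathrm{KL}(Q_t\|P_t)$, we deduce in Appendix A that, for PFR and for ORC,

$$
\overline L:=\sum_{t=0}^{T-1}\mathbb E[\ell_t\mid\mathcal F_{t-1}]\;\le\;\sum_{t=0}^{T-1}\big[\mu_t+2\log(1+\mu_t)+\kappa\big]=:\widehat L. \tag{4}
$$

**Realized Code Length.** Let $s_t$ be the standard deviation of $\log(Q_t/P_t)$ under $Q_t$, and put

$$
L=\sum_{t=0}^{T-1}\ell_t,\qquad V=\sum_{t=0}^{T-1}\Big(\gamma(s_t+\gamma)+\tfrac32\Big)^2 .
$$

From the $L^2$ norm of (3), we deduce in Appendix B that, for PFR and every $\delta\in(0,1)$,

$$
\mathbb E\big[(L-\overline L)^2\big]\le\mathbb E V,\qquad
\Pr\Big(L\le\widehat L+\sqrt{\mathbb E V/\delta}\Big)\ge1-\delta. \tag{5}
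$$

Equations (4) and (5) are Theorems A.2 and B.4 of [1], with the same samplers, the same integer code and the same $V$. The only change is that $\kappa$ is smaller.

### 3.2 Comparing with the Conditional Proof

The table compares our proof with the shortest one we can assemble from earlier work, which uses [4, 5] for the mean and [1] for the variance.

| Step | Conditional proof | Pathwise proof |
|---|---|---|
| The winner | Laws of $X$ and $W$, and their independence | Laws of $X$ and $W$ |
| The other points | Find their law given the null event $\{X=x,W=w\}$, map it back to the original clock, and count | Unconditional tail bounds for $A$ and $B$ |
| Mean of $\log J$ | Average over $w$, apply Jensen's inequality given $X$, and bound the remaining sum | Expectation of (3) |
| Variance of $\log J$ | Identify a Poisson mixture as geometric, bound its mean on both sides, bound both tails of its logarithm, and pass from $\log_+R$ to $\log R$ | $L^2$ norm of (3) |

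The one added ingredient is Lemma A.2, which takes a few lines and uses only independent random variables. In exchange, no conditioned point process appears and the law of $J$ is never computed. The routine steps from $\log J$ to the message length, and from one call to $T$ calls, follow [1]. We include them for completeness.

## 4 Sharper Guarantees from the Same Inequality

### 4.1 The Constant Overhead Is Below Three Bits

The additive constant $\beta<0.61$ for $\mathbb E\log J$ improves on the constant $1$ of [4], the smallest we know of that holds for all $P$ and $Q$. It lowers $\kappa$ from about $5.21$ to less than $2.99$. Euler's constant is needed only for this improvement. The cruder estimate $\mathbb E\log W\le\log\mathbb EW=0$ gives the constant $\log e<1+e^{-1}\log e$, which already recovers the theorem of [1].

### 4.2 The Fluctuation Bound Improves for Large Batches

Proposition B.2 uses the inequality $|g(u)-g(\mu)|\le\gamma|u-\mu|$. By concavity, the steepest chord of $g$ with one endpoint at $\mu>0$ has its other endpoint at $0$. The factor $\gamma$ in this inequality can therefore be replaced by $\lambda(\mu)=1+2\log(1+\mu)/\mu$, with $\lambda(0)=\gamma$. Thus (5) also holds with

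$$
V=\sum_{t=0}^{T-1}\Big(\lambda(\mu_t)(s_t+\gamma)+\tfrac32\Big)^2 .
$$

For calls with $\mu_t\ge1000$, the coefficient of $s_t$ drops from about $3.89$ to less than $1.02$.

## 5 Discussion

The requential code length can be certified without knowing the distribution of the transmitted index. Because the cost of an index is logarithmic, a multiplicative bound that holds for all indices at once is enough.

This economy has limits. Since $A\ge1/\tau_1$ has infinite mean, our estimates do not recover the formula for $\mathbb E[J\mid X]$, and the conditional analysis remains the right tool for that. Our additive constant also does not vanish as $Q$ approaches $P$, whereas the total variation term in [5] does. We do not claim that $\beta$ is optimal, and it would be interesting to determine the supremum of $\mathbb E\log J-\mathrm{KL}(Q\|P)$.

## References

[1] S. Qiu, M. Finzi, Y. Zheng, K. Zhang and A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.

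[2] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11), 2018.

[3] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67(5), 2021.

[4] C. T. Li. Pointwise redundancy in one-shot lossy compression via Poisson functional representation. arXiv:2401.14805, 2024.

[5] A. Yehudayoff. A note on shifting distributions via Poisson races. arXiv:2608.26996, 2026.

[6] C. J. Maddison. A Poisson process model for Monte Carlo. arXiv:1602.05986, 2016.

[7] L. Theis and N. Yosri. Algorithms for the communication of samples. *ICML*, 2022.

[8] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory* 21(2), 1975.

[9] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56(1), 2010.

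[10] G. Flamich and L. Theis. Adaptive greedy rejection sampling. *ISIT*, 2023.

[11] C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

[12] G. Flamich, S. Hill, F. Alajaji and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

[13] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[14] R. Pyke. The supremum and infimum of the Poisson process. *Ann. Math. Statist.* 30(2), 1959.

[15] O. Kallenberg. Ballot theorems and sojourn laws for stationary processes. *Ann. Probab.* 27(4), 1999.

[16] A. M. Garsia. A simple proof of E. Hopf's maximal ergodic theorem. *J. Math. Mech.* 14, 1965.

[17] D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48, 1952.

## Appendix Outline

Appendix A proves the four facts listed in Section 3.1 and derives (4). Appendix B derives (5) from the same facts. For a single call we use the notation of (1), with $\mu=\mathrm{KL}(Q\|P)$.

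## A Expected Code Length

### A.1 The Race and the Two Suprema

We use the splitting property [13, Chapter 5]: if the arrivals of a rate-one Poisson process receive i.i.d. labels from $P$, then the arrivals with the different labels $x$ form independent Poisson processes of rates $P(x)$. The first lemma is the standard exponential race [2, 6].

**Lemma A.1 (The race).** *The minimizer in (1) almost surely exists and is unique. Moreover, $X\sim Q$ and $W\sim\mathrm{Exp}(1)$.*

*Proof.* The best score with label $x$ is the first arrival time of $x$ divided by $R(x)$. For the labels with $Q(x)>0$, these scores are independent exponentials with rates $P(x)R(x)=Q(x)$. The probability that the score of $x$ exceeds $w$ and is strictly smaller than all the others is

$$
\int_w^\infty Q(x)e^{-Q(x)v}\prod_{y\ne x}e^{-Q(y)v}\,dv=Q(x)e^{-w}.
$$

At $w=0$ these probabilities sum to one, so there is a unique winner and $X\sim Q$. Summing over $x$ for general $w$ gives $\Pr(W>w)=e^{-w}$. ∎

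The next bound on $A$ is a classical ballot-type inequality [14, 15]. We prove it by applying Garsia's argument [16] to Lindley's recursion [17]. The bound on $B$ is a form of the counting argument used in lower bounds for sampling, as in [5, Section 4.2].

**Lemma A.2 (The two suprema).** *For every $u>0$, we have $\Pr(A>u)\le1/u$ and $\Pr(B>u)\le1/u$.*

*Proof.* Put $a=1/u$ and $S_n=\max_{0\le i\le n}(ai-\tau_i)\in[0,an]$. Separating the first gap gives

$$
S_n=(a+S'-\tau_1)_+ ,
$$

where $S'$ is a copy of $S_{n-1}$ built from the later gaps, and so is independent of $\tau_1$. For a constant $c\ge0$, we have $\mathbb E(c-\tau_1)_+=c-(1-e^{-c})=c-\Pr(\tau_1<c)$. Taking $c=a+S'$ and averaging yields

$$
\mathbb ES_n=a+\mathbb ES_{n-1}-\Pr(S_n>0).
$$

Since $S_n\ge S_{n-1}$, it follows that $\Pr(S_n>0)\le a$. The events $\{S_n>0\}$ increase to $\{A>u\}$, which proves the first bound. For the second,

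$$
\Pr(B>u)\le\sum_{i\ge1}\Pr\big(R(Y_1)/u>i\big)\le\mathbb E R(Y_1)/u=1/u. \qquad ∎
$$

The lemma says that $\ln A$ and $\ln B$ each exceed $v$ with probability at most $e^{-v}$. Their positive parts therefore have moments no larger than those of $\mathrm{Exp}(1)$:

$$
\mathbb E\log_+Z\le\log e,\qquad\mathbb E(\log_+Z)^2\le2(\log e)^2\qquad\text{for }Z\in\{A,B\}. \tag{6}
$$

### A.2 From One Index to the Whole Code

**Proposition A.3 (Mean log-index).** *The PFR index satisfies $\mathbb E\log J\le\mu+\beta$. The same bound holds for the ORC index, for every $N$.*

*Proof.* We may assume $\mu<\infty$. By Lemma A.1, $\mathbb E\log R(X)=\mu$ and $\mathbb E\ln W=\int_0^\infty e^{-w}\ln w\,dw=-\gamma_{\mathrm E}$. So (3) and (6) give

$$
\mathbb E\log J\le\mu-\gamma_{\mathrm E}\log e+\log e=\mu+\beta .
$$

The ORC index is at most $J$, as observed in [7, Theorem 3.3]. This is clear if $J>N$. Otherwise, note that $\tilde\tau_i/\tau_i$ is a running weighted average of the increasing numbers $N/(N-k+1)$, and so is nondecreasing in $i$. Multiplying the scores by these ratios cannot let a later index overtake $J$. ∎

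**Theorem A.4 (Expected code length).** *If each call uses PFR or ORC, then $\overline L\le\widehat L$ almost surely.*

*Proof.* Apply Proposition A.3 given $\mathcal F_{t-1}$. By (2) and Jensen's inequality,

$$
\mathbb E[\ell_t\mid\mathcal F_{t-1}]\le g(\mu_t+\beta)\le\mu_t+2\log(1+\mu_t)+g(\beta),
$$

where the last step uses $1+\mu_t+\beta\le(1+\mu_t)(1+\beta)$. Since $g(\beta)=\kappa$, summing over $t$ gives (4). ∎

## B Realized Code Length

In this appendix the sampler is PFR, as in Theorem B.4 of [1]. The divergences $\mu$ and $\mu_t$ are finite, so that the standard deviations are defined.

### B.1 Variance of One Message

**Lemma B.1 (The log-index is close to the information density).** *We have $\|\log J-\log R(X)\|_2\le\gamma$.*

*Proof.* By (3),

$$
|\log J-\log R(X)|\le\log_+W+\max\{\log_+A,\log_+B\}.
$$

Since $\ln w\le w/e$ and $\mathbb EW^2=2$, the first term has norm at most $\sqrt2\,(\log e)/e<1$. The square of the maximum is at most the sum of the two squares, so by (6) the second term has norm at most $2\log e$. The total is at most $1+2\log e=\gamma$. ∎

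**Proposition B.2 (Message variance).** *Let $s=\|\log R(X)-\mu\|_2$. Then*

$$
\sqrt{\operatorname{Var}\ell_\Delta(J)}\le\gamma(s+\gamma)+\tfrac32 .
$$

*Proof.* By (2) and the slope bound for $g$,

$$
\Big|\ell_\Delta(J)-\big(g(\mu)-\tfrac32\big)\Big|\le|g(\log J)-g(\mu)|+\tfrac32\le\gamma\,|\log J-\mu|+\tfrac32 .
$$

Lemma B.1 gives $\|\log J-\mu\|_2\le s+\gamma$. The claim follows because a standard deviation is at most the $L^2$ distance to any constant. ∎

### B.2 Summing over the Calls

**Theorem B.3 (Realized code length).** *We have $\overline L\le\widehat L$ almost surely and $\mathbb E[(L-\overline L)^2]\le\mathbb EV$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
L\le\widehat L+\sqrt{\mathbb EV/\delta}.
$$

*Proof.* The first claim is Theorem A.4. For the others we may assume $\mathbb EV<\infty$. Let $D_t=\ell_t-\mathbb E[\ell_t\mid\mathcal F_{t-1}]$. Proposition B.2, applied given $\mathcal F_{t-1}$, shows that

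$$
\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le\Big(\gamma(s_t+\gamma)+\tfrac32\Big)^2 .
$$

The $D_t$ are thus square-integrable martingale differences, and hence orthogonal. Therefore

$$
\mathbb E\big[(L-\overline L)^2\big]=\sum_{t=0}^{T-1}\mathbb ED_t^2\le\mathbb EV .
$$

By Chebyshev's inequality, $L-\overline L$ exceeds $\sqrt{\mathbb EV/\delta}$ with probability at most $\delta$. Together with $\overline L\le\widehat L$, this proves the last claim. ∎
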